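# A Gap Theorem and a Decision Procedure for the Learnability of Linear Concept Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study on-line learning with equivalence queries over $\{0,\ldots,n\}^d$, when the targets and the permitted hypotheses are described by formulas with order and addition. This covers unions of a fixed number of rectangles, with or without side conditions such as disjointness. It also covers all concepts bounded by a fixed number of halfspaces with known rational slopes. We prove three main results: (1) Every such class is either learnable in time polynomial in $\log n$, or requires $2^{(\log n)^\varepsilon}$ queries for infinitely many $n$. (2) An algorithm decides from the formulas which case holds. (3) For axis-parallel classes the two cases are $O(\log n)$ and $\Omega(n)$ queries. With addition the rate $2^{\Theta(\sqrt{\log n})}$ occurs, and with multiplication learnability is undecidable.

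## 1 Introduction

Which geometric concept classes can be learned efficiently from counterexamples, if the hypotheses must have a prescribed form? Over the grid $[0,n]^d$ a concept is described by $O(\log n)$ bits, so efficient means polynomial in $\log n$. The question has been studied one class at a time.

Maass and Turán [MT] obtained logarithmic upper bounds for some classes and linear lower bounds for others. Chen and Maass [CM] learned a rectangle by rectangles with $O(d^2\log n)$ queries. Chen and Ameur [CA] learned unions of two rectangles in the plane with $O(\log^2 n)$ queries.

The difficulty in these works is the *credit assignment problem*: a counterexample does not say which parameter is wrong. Chen and Homer [CH] proposed a general way to attack it, a bounded form of the finite injury priority method. Among other things, they learned unions of two disjoint rectangles by unions of two rectangles with $O(d^5\log^2 n)$ queries. When larger hypotheses are allowed, concepts bounded by halfspaces of known slopes are efficiently learnable in fixed dimension [BCH, BGGM]; see also [MW]. These results do not tell us which restrictions on the hypotheses make credit assignment impossible.

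We answer this question for every *linear problem*, that is, every pair of a target class and a hypothesis class definable in Presburger arithmetic. Examples are unions of $k$ rectangles, of $k$ disjoint rectangles, of $k$ cubes, or of $k$ translates of a rational polyhedron, and decision trees of fixed size with tests of known slopes.

**Main Theorem.** *For every linear problem, exactly one of the following holds.*

1. *It is learnable in time polynomial in $\log n$.*
2. *For some $\varepsilon>0$ and infinitely many $n$, every learner needs $2^{(\log n)^\varepsilon}$ counterexamples, whatever its running time.*

*There is an algorithm that reads the defining formulas, decides which case holds, and in the first case outputs a polynomial time learner.*

The closest earlier general results characterize query complexity by combinatorial parameters. These are approximate fingerprints [Ab] and the strong consistency dimension [BCGS]; see also [HLM]. Chase and Freitag [CF] relate such parameters to the finite cover property of model theory. Those characterizations place no restriction on growth rates, give no efficient learner, and give no finite test for an infinite sequence of classes. We know of no earlier gap theorem or decision procedure of the present kind.

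In Sections 3 and 4 we show that one obstruction, a large *isolated family* of targets, governs both queries and time. In Section 5 we prove the main combinatorial lemma: every set of superpolylogarithmic size contains a cube whose mixed differences lie on widely separated scales. In Section 6 we replace such a cube by a polynomial map of bounded degree and rebuild it with few digits. This proves the Main Theorem. In Section 7 a bounded injury construction sharpens the gap for axis-parallel problems. Section 8 shows the limits of the theorem.

Throughout, the dimension and the number of parameters are fixed, and constants and exponents depend on the problem. We do not claim that the decision procedure is efficient.

## 2 The Learning Model

We write $[i,j]=\{i,\ldots,j\}$, take logarithms to base 2, and identify sets with their characteristic functions. A *Presburger formula* is a first-order formula over $(\mathbb Z,+,<,0,1)$.

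A *linear problem* consists of constants $d,s,s'$ and four Presburger formulas, in which $n$ may occur free. For each $n\ge2$, two of them define nonempty sets of *legal* parameters $\tau\in[0,n]^s$ and $\eta\in[0,n]^{s'}$. The other two define the relations $x\in C_\tau$ and $x\in H_\eta$ for $x\in[0,n]^d$. For legal parameters, the $C_\tau$ are the *targets* and the $H_\eta$ are the *hypotheses*. We require every target to equal some hypothesis. Proper learning is the case in which the two classes coincide.

We use Angluin's model [Aa]. The learner knows $n$ and proposes hypotheses. If a hypothesis differs from the unknown target, the environment returns a *counterexample* (CE), a point at which they differ. Let $LC(n)$ be the least worst-case number of CE's of any learner.

We use four classical results.

**(F1)** Every Presburger formula is effectively equivalent to a Boolean combination of linear inequalities and congruences. In particular, Presburger sentences are decidable (see [Co]).

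**(F2)** In fixed dimension, the integer points of a rational polytope can be counted, and one of them found, in polynomial time [Ba, Le].

**(F3)** For a monadic second-order sentence about linear orders, the set of $k$ for which it holds in $([1,k],<)$ is ultimately periodic. A description of this set is computable from the sentence [Bu].

**(F4)** (Ramsey's theorem.) For all $k,q$ there is $k'$ with the following property. If the subsets of $[1,k']$ of size at most $k$ receive $q$ colors, then within some $2k$-element set the color depends only on the size.

## 3 Isolated Families and Credit Assignment

Let $(\tau_i)_{i\in I}$ be a finite nonempty family of legal target parameters, with repetitions allowed. It is *$b$-isolated* if for every hypothesis $H$ there is a point $x$ such that
$$|\{i\in I: C_{\tau_i}(x)=H(x)\}|\le b .$$
This is a form of Angluin's approximate fingerprints [Ab], with a constant in place of a small fraction. Every nonempty subfamily of a $b$-isolated family is $b$-isolated.

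**Lemma 3.1.** *A $b$-isolated family gives $LC(n)\ge |I|/b-1$.*

**Proof.** While more than $b$ indices remain consistent, the environment answers with such a point $x$. Each answer removes at most $b$ indices. □

For example, the result of [CH] on two disjoint rectangles does not extend to three.

**Proposition 3.2.** *Learning unions of three pairwise disjoint rectangles in $[0,n]^6$ by unions of three rectangles requires $n-1$ CE's.*

**Proof.** Write points as $(x,e)$ with $x,e\in[0,n]^3$. Take subscripts modulo 3, and let $u_j$ be the unit vectors. For $t\in[1,n]$, let $U_t$ be the union of the three disjoint rectangles
$$\{x_j<t,\ x_{j+1}\ge t,\ e_j\ge1\},\qquad j=1,2,3.$$
We show that the $U_t$ form a 1-isolated family. It suffices to consider a hypothesis $H$ that agrees with them wherever they are unanimous.

Then $H$ contains the point $p_j$ with $e=u_j$ and $x=nu_{j+1}$, and no point with $e=0$. A rectangle $H_j$ of $H$ containing $p_j$ must therefore lie in $\{e_j\ge1\}$. So $H_1,H_2,H_3$ are distinct. Let $[0,a_j-1]$ be the $x_j$-side of $H_j$, and let $[b_{j+1},n]$ be its $x_{j+1}$-side.

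Points with $e=u_j$ and $x_j=x_{j+1}$ lie in no $U_t$. Hence $a_j\le b_{j+1}$. Points with $e=u_j+u_{j+1}$, $x_j=0$ and $x_{j+2}=n$ lie in every $U_t$ but not in $H_{j+2}$. Hence $b_{j+1}\le a_{j+1}$. All six numbers are therefore equal to some $t\in[1,n]$. The point with $x=(t-1,t,0)$ and $e=u_1$ lies in $H$, and $U_t$ is the only member of the family containing it. □

## 4 A Universal Learning Algorithm

Fix a linear problem. By (F1), the relation $x\in C_\tau$ is a Boolean combination of congruences modulo some $\nu$ and of inequalities
$$\lambda_j(\tau)\ge a_j(x,n),\qquad j\in[1,r],$$
where $r\ge1$, each $\lambda_j$ is linear and each $a_j$ is affine. In Sections 4 and 6, *isolated* means $2r$-isolated. Let $\sigma(n)$ be the largest size of an isolated family. It is finite by Lemma 3.1.

**Theorem 4.1.** *From the formulas one can construct a learner that receives $O(\sigma(n)^2\log n)$ CE's and runs in time polynomial in $\sigma(n)$ and $\log n$.*

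**Corollary 4.2.** *Every linear problem is learnable in time polynomial in $LC(n)$ and $\log n$.*

**Proof of Corollary 4.2.** By Lemma 3.1, $\sigma(n)\le 2r(LC(n)+1)$. □

**Proof of Theorem 4.1.** As in [BCGS], the learner seeks a hypothesis that respects all nearly unanimous votes. Let $W$ be the set of legal $\tau$ consistent with the CE's so far, and let $Q$ be a positive integer.

For each $j\in[1,r]$ and $i\in[1,Q]$, mark the least $t$ such that $\lambda_j(\tau)\le t$ for at least $i|W|/Q$ members of $W$. For fixed $j$, this divides $\mathbb Z$ into at most $2Q+1$ *parts*: the marked singletons, and the *gaps* between and outside them. Each gap contains $\lambda_j(\tau)$ for fewer than $|W|/Q$ members of $W$.

A *region* is a nonempty set of points $x\in[0,n]^d$ obtained by fixing $x$ modulo $\nu$ and, for each $j$, the part containing $a_j(x,n)$. There are at most $\nu^d(2Q+1)^r$ regions. Call $\tau\in W$ *unsteady* on a region $R$ if, for some $j$, the $j$-th part of $R$ is a gap containing $\lambda_j(\tau)$. At most $r|W|/Q$ members are unsteady on $R$. Every other member gives all points of $R$ the same label.

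For $\beta\in\{0,1\}$, let $E(R,\beta)$ consist of the members of $W$ that are unsteady on $R$ or give $R$ the label $\beta$. The pair $(R,\beta)$ is *rare* if
$$|E(R,\beta)|<(r+1)|W|/Q .$$
A hypothesis $H$ is *safe* if $H(x)\ne\beta$ for every rare $(R,\beta)$ and every $x\in R$.

**Learning Algorithm U**

**Stage 0.** Set $Q=1$.

**Stage $t+1$.** Compute the rare pairs for the current $W$ and $Q$. If no hypothesis is safe, double $Q$. Otherwise ask an equivalence query for a safe hypothesis. Stop if it is correct, and record the CE if it is not.

**Claim 4.3.** *Each CE removes at least $|W|/Q$ members of $W$.*

**Proof.** Let $x\in R$ be the CE, and let $\beta=H(x)$. Since $H$ is safe, $(R,\beta)$ is not rare. So at least $|W|/Q$ steady members give $x$ the wrong label $\beta$. □

**Claim 4.4.** *If $Q$ exceeds a suitable constant and no hypothesis is safe, then $\sigma(n)\ge\lfloor\sqrt Q\rfloor$.*

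**Proof.** Draw $\lfloor\sqrt Q\rfloor$ members of $W$ independently and uniformly. The probability that $E(R,\beta)$ receives $2r+1$ of the draws for some rare pair is at most
$$2\nu^d(2Q+1)^r\left(\frac{r+1}{\sqrt Q}\right)^{2r+1}=O(Q^{-1/2})<1 .$$
Fix an outcome in which this does not happen. Every hypothesis $H$ has $H(x)=\beta$ for some rare $(R,\beta)$ and some $x\in R$. All members agreeing with $H$ at $x$ lie in $E(R,\beta)$. So the drawn family is isolated. □

**Claim 4.5.** *A stage takes time polynomial in $Q$, $\log n$ and the number of CE's so far.*

**Proof.** Consider $q$ instances $\alpha(y,z_i)$ of finitely many fixed Presburger formulas, where $y$ ranges over a box of fixed dimension. By (F1), their truth values depend only on a residue class of $y$ and on the positions of constantly many linear functions of $y$ among $O(q)$ numbers. The box thus splits into $q^{O(1)}$ cells on which all the truth values are constant. Each cell is a residue class intersected with a polytope. By (F2), in polynomial time we can count the solutions of the conjunction and find one if there is one.

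The set $W$ is defined by such a conjunction, with one instance for each CE. So are its subsets given by $\lambda_j(\tau)\le t$, and binary search finds the marks. A region is specified by constantly many integers, so the same method finds the regions and the numbers $|E(R,\beta)|$. Finally, "$H_\eta(x)\neq\beta$ for all $x\in R$" is an instance of a fixed formula. Hence we can find a safe $\eta$ or see that none exists. □

By Claim 4.4, $Q$ remains $O(\sigma(n)^2)$. Since $1\le|W|\le(n+1)^s$, Claim 4.3 bounds the number of CE's by $O(\sigma(n)^2\log n)$. Claim 4.5 gives the time bound. □

## 5 From Pairs to Cubes

A *$k$-cube* in a set $I$ is a family $(i_w)_{w\subseteq[1,k]}$ of distinct elements. For $f:I\to\mathbb Z$ and $S\subseteq[1,k]$, define the mixed difference
$$\Delta_Sf=\sum_{w\subseteq S}(-1)^{|S\setminus w|}f(i_w).$$
Then $f(i_w)=\sum_{S\subseteq w}\Delta_Sf$.

Szemerédi's cube lemma [Sz] finds, in a dense set, a cube whose higher differences vanish. Our sets are far too sparse for that. Instead we make the differences decrease rapidly. For this, polylogarithmic size is enough, as it is for the tree patterns of [PST].

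**Theorem 5.1.** *For all $q\ge1$, $k\ge0$ and $K\ge2$ there is $C$ with the following property. Let $m\ge2$ and $|I|\ge m^C$, and let $q$ functions $f:I\to[-2^m,2^m]$ be given. Then $I$ contains a $k$-cube such that, for each of these functions:*

*(a) if $S'\subsetneq S$, then $K|\Delta_Sf|\le|\Delta_{S'}f|$;*

*(b) if $S'\ne S$, then $K|\Delta_Sf|\le|\Delta_{S'}f|$ or $K|\Delta_{S'}f|\le|\Delta_Sf|$.*

We first find many close pairs whose positions satisfy no short approximate relation.

**Lemma 5.2.** *For all integers $q\ge1$ and $h,A\ge2$ there is $C$ with the following property. Let $N,m\ge2$ and $|I|\ge(Nm)^C$, and let $q$ functions be given as above. Then there are $N$ disjoint pairs $(u,u')$ in $I$ such that, for each function $f$,*
$$|\pm f(u_1)\pm\cdots\pm f(u_j)|\ \ge\ A\max_{(u,u')}|f(u')-f(u)|$$
*whenever $1\le j\le h$ and $u_1,\ldots,u_j$ are distinct first members of the pairs.*

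**Proof.** Any function is constant or injective on a subset whose size is at least the square root of the size of its domain. So we may pass to a subset of size $M\ge|I|^{1/2^q}$ on which each function is constant or injective. Constant functions impose no condition, and we discard them. If no function remains, any pairs will do. Set
$$Q=5q(2N+1)^h(2A+1)(m+2)^q ,$$
and choose $C$ so large that $M\ge2(2Q)^q(m+2)^q$.

Consider the dyadic intervals obtained by repeatedly halving $[-2^{m+1},2^{m+1}-1]$. Call one *heavy* for $f$ if it contains more than $M/Q$ values of $f$, and *light* otherwise. The whole interval is heavy and singletons are light. Let $p_f(u)$ be the length of the largest light interval containing $f(u)$. It has at most $m+2$ possible values. Hence there is a set $U$ of size at least $M/(m+2)^q$ on which each $p_f(u)$ is a constant $p_f$.

The values of $f$ on $U$ lie in light intervals of length $p_f$ whose parents are heavy. There are at most $2Q$ such intervals. Group the elements of $U$ according to these intervals, for all $f$ at once, and form pairs within the groups. There are at most $(2Q)^q\le|U|/2$ groups, so we obtain at least $|U|/4$ pairs. Each satisfies $|f(u')-f(u)|\le p_f$.

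Now select $N$ of the pairs greedily. Reject $(u,u')$ if, for some $f$, the value $f(u)$ is at distance less than $Ap_f$ from a signed sum of fewer than $h$ values of $f$ at first members already selected. The empty sum is included. There are at most $(2N+1)^h$ such sums. The values too near one sum meet at most $2A+1$ dyadic intervals of length $p_f$. So the number of rejected pairs, which include those already selected, is at most
$$q(2N+1)^h(2A+1)M/Q\le|U|/5 .$$
The selection can therefore be completed. In any signed sum as in the statement, consider the member selected last. Since it was not rejected, the sum has absolute value at least $Ap_f$. □

**Proof of Theorem 5.1.** We use induction on $k$, for all $q$ at once. The case $k=0$ is trivial.

For $k\ge1$, apply Lemma 5.2 with $h=2^k$ and an integer $A\ge K2^k$. On the first members of the pairs, consider each function $f$ together with the function $g(u)=f(u')-f(u)$. These $2q$ functions are bounded by $2^{m+1}$. If $N$ is a sufficiently large fixed power of $m$, induction gives a $(k-1)$-cube of first members that works for all of them. Extend it by setting $i_{w\cup\{k\}}=i_w'$.

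For $S,S'\subseteq[1,k-1]$ we have $\Delta_{S\cup\{k\}}f=\Delta_Sg$, and
$$K|\Delta_Sg|\le K2^k\max|g|\le|\Delta_{S'}f| .$$
This proves (a) and (b) when exactly one of the two sets contains $k$. When neither does, apply the induction hypothesis to $f$. When both do, apply it to $g$. □

## 6 The Gap Theorem

**Theorem 6.1.** *For every linear problem there is a constant $c$ such that one of the following holds, and it is decidable which.*

*(i) $\sigma(n)=O((\log n)^C)$ for some $C$.*

*(ii) For every $k\ge3c$ there is $n\le2^{O(k^c)}$ with $\sigma(n)\ge2^k$.*

**Proof of the Main Theorem.** In case (i), Algorithm U runs in polynomial time. In case (ii), the values of $n$ tend to infinity with $k$, because each $\sigma(n)$ is finite. Lemma 3.1 then gives the lower bound for every $\varepsilon<1/c$. The two conclusions exclude each other. □

**Proof of Theorem 6.1.** We reduce large isolated families to finitely many patterns. Making a configuration homogeneous and then stretching it is the method of Ehrenfeucht and Mostowski [EM]. Related arguments decide the existence of homogeneous sequences in [BM, BGLZ]. Here we must also keep the stretched family large compared with its number of digits, which is why we use cubes.

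Represent a member of a family by the vector $v_i=(1,n,\tau_i)\in\mathbb Z^{s+2}$. The first claim combines Cooper's elimination [Co] with the idea of restricting quantifiers to a finite database (compare [BL]).

**Claim 6.2.** *One can compute positive integers $c,\mu$ and a sentence $\Phi$ with the following properties. Its variables range over the index set $I$. Its atoms have the forms*
$$i=i',\qquad \sum_{j=1}^c\lambda_j(v_{i_j})\ge0,\qquad \sum_{j=1}^c\lambda_j(v_{i_j})\equiv0\pmod\mu ,$$
*for integer linear functionals $\lambda_j$. A finite nonempty family of integer vectors with first coordinate 1 satisfies $\Phi$ if and only if it represents an isolated family for some $n\geq 2$.*

**Proof.** Write out the definition, including legality and equality of the second coordinates, using quantifiers over indices and over integers. An outer index variable supplies $n$ and the constant 1. We remove the integer quantifiers from the inside out.

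Consider $\exists y\,\Theta$, where $\Theta$ has only index quantifiers. By rescaling $y$ and adding a congruence, we may assume that every inequality involving $y$ is $y\ge t$ or its negation. Here $t$ is a linear expression in the other integer variables and the coordinates of some $v_i$. Include $0$ among these expressions. Let $T$ be the finite set of their values as their index variables range over $I$, and let $\mu'$ be a common multiple of the moduli.

The truth of $\Theta$ depends on $y$ only through its residue modulo $\mu'$ and the set $\{t\in T:t\le y\}$. If some $y$ satisfies $\Theta$, then so does one within distance $\mu'$ of $T$. Hence $\exists y\,\Theta$ is equivalent to the disjunction of the formulas $\Theta[y:=t+e]$, over the expressions $t$ and the integers $|e|\le\mu'$. In each disjunct, the index variables of $t$ are renamed and existentially quantified.

At the end, pad the sums with zero functionals to a common length $c$, and bring the congruences to a common modulus $\mu$. □

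Let $\Lambda$ consist of the first coordinate functional $\lambda_0$ and all subsums $\sum_{j\in J}\lambda_j$, $J\subseteq[1,c]$, of the inequality atoms of $\Phi$. Compute an integer $K\ge3$ with the following property.

$(*)$ *Let $y\in\mathbb Z^{s+2}$, and partition $\Lambda$ into $\Lambda^-$ and $\Lambda^+$. Suppose that $\lambda^+(y)\neq0$ and $K|\lambda^-(y)|\le|\lambda^+(y)|$ for all $\lambda^\pm\in\Lambda^\pm$. Then some $z\in\mu\mathbb Z^{s+2}$ has $\lambda^-(z)=0$ and $\operatorname{sign}\lambda^+(z)=\operatorname{sign}\lambda^+(y)$ for all $\lambda^\pm\in\Lambda^\pm$.*

To find $K$, let $y'$ be the orthogonal projection of $y$ on the common kernel of $\Lambda^-$. Then $y-y'$ is a fixed rational linear function of the numbers $\lambda^-(y)$. So $|\lambda(y-y')|\le K_0\max|\lambda^-(y)|$ for all $\lambda\in\Lambda$, with one computable $K_0$ for all partitions. Take $K>K_0$, and let $z$ be a suitable positive multiple of $y'$.

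**Systems and patterns.** A *system on $[1,k]$* assigns a vector $Y_S\in\mathbb Z^{s+2}$ to each $S\subseteq[1,k]$ with $|S|\le c$. We require $\lambda_0(Y_\emptyset)=1$. For $S\ne\emptyset$ we require $\lambda_0(Y_S)=0$ and $Y_S\equiv0\pmod\mu$. The *family* of the system is
$$X_w=\sum_{S\subseteq w,\ |S|\le c}Y_S,\qquad w\subseteq[1,k].$$
An *entry* is a pair $(\lambda,S)$ with $\lambda\in\Lambda$, and its *value* is $\lambda(Y_S)$. Two pairs of sets have the same *order type* if an increasing bijection between their unions carries one pair to the other. A system is *regular* if the following hold.

**(R1)** Nonzero entries with different sets $S$ differ in absolute value by a factor of at least $K$.

**(R2)** The sign of $\lambda(Y_S)$ depends only on $\lambda$ and $|S|$. Whether $|\lambda(Y_S)|\le|\lambda'(Y_{S'})|$ depends only on $\lambda$, $\lambda'$ and the order type of $(S,S')$.

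For $k\ge3c$, the *pattern* of a regular system is the table of signs and comparisons in (R2), together with $Y_\emptyset$ modulo $\mu$. Restriction to $[1,3c]$ preserves the pattern. There are finitely many possible tables. Whether a table is the pattern of a system on $[1,3c]$ is a Presburger sentence. So we can list all patterns.

A system *follows* a pattern $\pi$ if it satisfies (R1) and has the residue, the signs, and the comparisons for $S\ne S'$ that $\pi$ prescribes.

**Claim 6.3.** *From a pattern $\pi$ one can compute a monadic second-order sentence $\Phi_\pi$ with the following property. If a system on $[1,k]$ follows $\pi$, then its family satisfies $\Phi$ if and only if $\Phi_\pi$ holds in $([1,k],<)$.*

**Proof.** Index variables become set variables $w$. The congruence atoms have constant truth values, since $X_w\equiv Y_\emptyset$. For an inequality atom,
$$\sum_{j=1}^c\lambda_j(X_{w_j})=\sum_S\lambda^S(Y_S),\qquad\text{where }\ \lambda^S=\sum_{j:\,S\subseteq w_j}\lambda_j\in\Lambda. \tag{1}$$
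By (R1) and $K\ge3$, this sum has the sign of its summand of largest absolute value. Thus the atom fails exactly when some entry $(\lambda^S,S)$ is negative and is at least as large in absolute value as every other $(\lambda^{S'},S')$. These sets have at most $c$ elements, and $\pi$ gives the signs and comparisons from their order types. So this condition is first-order expressible from $<$ and $w_1,\ldots,w_c$. □

Call $\pi$ *hard* if $\Phi_\pi$ holds for all $k\ge3c$. By (F3), we can decide whether a hard pattern exists.

**Claim 6.4.** *If (i) fails, then a hard pattern exists.*

**Proof.** Fix $k\ge3c$, and let $k'$ be large enough for the use of (F4) below. For every $C$ there are arbitrarily large $n$ with an isolated family of size at least $(\log n)^C$. By keeping a constant fraction, we may assume that all its vectors are congruent modulo $\mu$.

Apply Theorem 5.1 to the functions $i\mapsto\lambda(v_i)$, $\lambda\in\Lambda$, with dimension $k'$, ratio $K^2$ and $m=\log n+O(1)$. For *all* $S\subseteq[1,k']$, put
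$$Y_S=\sum_{w\subseteq S}(-1)^{|S\setminus w|}v_{i_w}.$$
These vectors satisfy the requirements on $\lambda_0$ and on residues.

Call two entries *close* if both are nonzero and the ratio of their absolute values lies strictly between $1/K$ and $K$. Color each $U\subseteq[1,k']$ of size at most $k$ by the signs, comparisons and closeness relations among the entries with $S\subseteq U$. In doing so, name the elements of $U$ by their ranks. Take a set $Z$ of size $2k$ from (F4). Let $Z'$ consist of its first, third, fifth, and later odd-numbered elements. Then (R2) holds on $Z'$.

Suppose that $(\lambda,S)$ and $(\lambda',S')$ are close for distinct $S,S'\subseteq Z'$. We may assume that $S\setminus S'$ has an element. Replace that element by its successor in $Z$, obtaining $S''$. The pairs $(S,S')$ and $(S'',S')$ have the same order type, so $(\lambda,S'')$ is also close to $(\lambda',S')$. Then $\lambda(Y_S)$ and $\lambda(Y_{S''})$ are nonzero and differ in absolute value by a factor less than $K^2$. This contradicts Theorem 5.1(b). Hence (R1) holds for subsets of $Z'$ of every size.

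The family $(v_{i_w})_{w\subseteq Z'}$ is isolated, so it satisfies $\Phi$. We show that deleting the $Y_S$ with $|S|>c$ changes no atom. This is clear for equalities and congruences. For an inequality, use (1) with $S$ ranging over all subsets of $Z'$.

Suppose $|S|>c$. For each $j$ with $S\not\subseteq w_j$, choose an element of $S\setminus w_j$. The chosen elements form a set $S'\subsetneq S$ with $|S'|\le c$ and $\lambda^{S'}=\lambda^S$. By Theorem 5.1(a), the summand for $S$ is zero or is smaller in absolute value than the summand for $S'$. So the largest nonzero summand, if there is one, survives the deletion. By (R1), the sign of the sum is unchanged.

We have obtained a regular system on $k$ indices whose family is isolated. The same holds for its restrictions to fewer indices. By Claim 6.3, its pattern $\pi$ satisfies $\Phi_\pi$ at all lengths from $3c$ to $k$. Some pattern occurs for infinitely many $k$, and that pattern is hard. □

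**Claim 6.5.** *For every pattern $\pi$ and every $k\ge3c$, some system on $[1,k]$ follows $\pi$ and has coordinates bounded by $2^{O(k^c)}$.*

**Proof.** Fix a regular system $Y^0$ on $[1,3c]$ with pattern $\pi$. The pattern prescribes signs for the entries on $[1,k]$, and a relation $\preceq$ comparing their absolute values. Any three sets of size at most $c$ can be copied together into $[1,3c]$ by an increasing map. Hence $\preceq$ is a total preorder. Nonzero entries with different sets are never tied.

Divide the nonzero entries into maximal $\preceq$-intervals with a common set. List these *blocks* in increasing order as $\beta_0,\beta_1,\ldots$, with sets $S_0,S_1,\ldots$. There are $O(k^c)$ blocks. The entry $(\lambda_0,\emptyset)$ has value 1 in $Y^0$, so it lies in $\beta_0$. In particular $S_0=\emptyset$.

We choose a vector $z_t$ for each block. Let $z_0=Y^0_\emptyset$. For $t\ge1$, let $\Lambda^+$ consist of the $\lambda$ for which $(\lambda,S_t)$ lies in $\beta_t$ or a later block. Let $\Lambda^-$ be the rest of $\Lambda$. Copy the distinct sets $S_t,S_{t-1}$ into $[1,3c]$, and let $y$ be the vector of $Y^0$ at the copy of $S_t$. The copy of an entry of $\beta_{t-1}$ lies, in absolute value, between the numbers $|\lambda^-(y)|$ and the numbers $|\lambda^+(y)|$. By (R1), property $(*)$ applies to $y$. Let $z_t$ be the vector it gives.

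There are only finitely many choices of $y$ and of the partition. So the $z_t$ can be taken from a finite list independent of $k$. Let the integer $A$ bound all $|\lambda(z_t)|$. Put $B=4KA$ and
$$Y_S=\sum_{t:\,S_t=S}B^tz_t .$$
For $t\ge1$ we have $\lambda_0(z_t)=0$ and $z_t\equiv0\pmod\mu$. So $Y$ is a system with the prescribed residue. An entry prescribed to be zero vanishes on every summand.

If $(\lambda,S)\in\beta_t$, then $\lambda$ vanishes on the summands of $Y_S$ after the $t$-th. Also, $\lambda(z_t)$ is a nonzero integer of the prescribed sign. The earlier summands contribute at most $AB^t/(B-1)\le B^t/2$. Therefore $\lambda(Y_S)$ has the prescribed sign, and
$$B^t/2\le|\lambda(Y_S)|\le2AB^t .$$
This gives (R1) and the prescribed comparisons between different sets. □

If no hard pattern exists, Claim 6.4 gives (i). If one exists, Claims 6.2, 6.3 and 6.5 give, for every $k\ge3c$, an isolated family of size $2^k$ with $n\le2^{O(k^c)}$. This is (ii). □

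**Remark 6.6.** The Main Theorem also holds when membership queries are allowed and all queries are counted. Add to the definition of $b$-isolation that, at each point, one of the two labels is given by at most $b$ members. Lemma 3.1 remains valid, with the environment answering a membership query by the other label. The new condition passes to subfamilies and can be included in $\Phi$.

In Algorithm U, if some region has no rare label, a membership query in that region removes at least $|W|/Q$ members. Otherwise proceed as before. The family drawn in Claim 4.4 then satisfies the new condition too.

## 7 Axis-Parallel Problems

A linear problem is *axis-parallel* if it has the following form.

- All parameters range over $[1,n]$.
- Membership is a Boolean combination of comparisons $x_i\ge\theta_j$ between coordinates and parameters.
- Legality is built from comparisons $\theta_i\le\theta_j$ by conjunction and disjunction.

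The sets $\prod_i\{a_i\le x_i<b_i\}$ are then exactly the rectangles in $[1,n-1]^d$, and disjointness is a legality condition of this form.

For these problems, a saving over exhaustive search on a single grid gives a logarithmic bound on all grids.

**Theorem 7.1.** *Suppose an axis-parallel problem has $LC(M)+1\le M/(6ds)$ for some $M$. Then it has a polynomial time learner that receives $O(\log n)$ CE's.*

**Corollary 7.2.** *Every axis-parallel problem either has a polynomial time learner with $O(\log n)$ CE's, or has $LC(n)>n/(6ds)-1$ for all $n$. It is decidable which.*

In particular, in each fixed dimension the $O(\log^2n)$ bounds of [CH] and [CA] improve to $O(\log n)$.

**Proof of Corollary 7.2.** Theorem 7.1 gives the two cases, and the Main Theorem distinguishes them. □

**Proof of Theorem 7.1.** We simulate an optimal learner for the grid of size $M$. In the language of [CH], the simulation is *injured* when rounding makes a CE false. We bound the injuries by multiplicative weights, as in [Li].

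Put $R=LC(M)$. The small learner is a finite table. On an impossible history, let it propose any hypothesis. Maintain weights $w(t)$ for $t\in[1,n]$, initially 1, with total $W$.

**Learning Algorithm A.** Each stage has three steps.

1. For $j\in[1,M]$, let $t_j$ be the least $t$ with $w([1,t])\ge jW/M$, and let $t_0=0$. The *gaps* are the sets $\{t:t_{j-1}<t<t_j\}$. Each has weight less than $W/M$. Put $\rho(a)=|\{j\geq1:t_j\le a\}|$.
2. Restart the small learner. When it proposes parameters $(\eta_v)_v$, ask an equivalence query for $(t_{\eta_v})_v$. Stop if this is correct. Pass a CE $x$ back as $(\rho(x_i))_i$. Continue until $R+1$ CE's have been received.
3. Multiply by 4 the weights in every gap that contains a coordinate of one of these CE's.

Nondecreasing maps preserve legality, and $a\ge t_j$ if and only if $\rho(a)\ge j$. So each query is legal, and it labels $x$ as the small hypothesis labels $\rho(x)$.

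Let $\tau$ be the target. Let $j_v$ be the least $j$ with $t_j\ge\tau_v$. Then $(j_v)_v$ is a legal small target. In a completed stage, the $R+1$ translated CE's cannot all be true CE's for it. Hence some CE $x$ is labeled differently by $\tau$ and by $(t_{j_v})_v$. This requires
$$t_{j_v-1}<\tau_v\le x_i<t_{j_v}$$
for some $i$ and $v$. So step 3 multiplies $w(\tau_v)$ by 4.

Meanwhile $W$ grows by a factor of at most $1+3d(R+1)/M\le1+1/(2s)$. The quantity $\prod_{v=1}^s(w(\tau_v)/W)$ therefore grows by a factor of at least $4/\sqrt e>2$. It starts at $n^{-s}$ and never exceeds 1. So at most $s\log n$ stages are completed.

The weight function is constant on each of $O(\log n)$ intervals, and its values have $O(\log n)$ bits. Hence the running time is polynomial. □

## 8 Limits of the Gap Theorem

In the Main Theorem, $2^{(\log n)^\varepsilon}$ cannot be replaced by $n^\varepsilon$.

**Theorem 8.1.** *There is a linear problem in the plane, with rectangles as targets and unions of at most six rectangles as hypotheses, for which $LC(n)=2^{\Theta(\sqrt{\log n})}$.*

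**Proof.** Regard a point $(x_1,x_2)$ as the interval $[x_1,x_2]$. For a nonempty interval $J\subseteq[0,n]$, the intervals containing $J$ form a rectangle $R(J)$. The targets are the rectangles $R(\{\tau\})$, $\tau\in[0,n]$.

A *frame* is a tuple $y_1,\ldots,y_6$ with $D=y_6-y_5>0$ such that
$$|y_1-y_2-y_3+y_4|\le D,\qquad |y_i-y_j|\ge20D\quad(1\le i<j\le4).$$
The hypotheses are the targets and the unions $\bigcup_{i=1}^6R(J_i)$. Here the $y_i$ form a frame, $1\le p\le D/2$, and $J_i=[y_i,y_i+p-1]\subseteq[0,n]$.

**Claim 8.2.** *$LC(n)\ge2^{\Omega(\sqrt{\log n})}$.*

**Proof.** Put $A=8^k$ and $B=100A$, with $k$ the largest integer for which $B^k\le n$. Then $k=\Omega(\sqrt{\log n})$. Choose greedily $2^k$ numbers in $[0,A]$ such that no four distinct ones satisfy $a_1-a_2-a_3+a_4=0$. For each $j\le k$, assign distinct numbers $a(u)$ from this set to the strings $u\in\{0,1\}^j$. Let $V$ consist of the $2^k$ numbers
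$$\sum_{j=1}^k\bigl(4Aw_j+a(w_1\ldots w_j)\bigr)B^{k-j},\qquad w\in\{0,1\}^k .$$

Suppose that each interval $J_i$ of a hypothesis contains some $v_i\in V$. Then $D'=v_6-v_5$ lies between $D/2$ and $3D/2$. It follows that $|v_1-v_2-v_3+v_4|\le4D'$, and that $v_1,\ldots,v_4$ are at least $12D'$ apart.

Let the strings of $v_5$ and $v_6$ first differ at position $j$, and put $E=AB^{k-j}$. Then $2E\le D'\le6E$. In any member of $V$, the digits from position $j$ on contribute between 0 and $6E$. So $v_1,\ldots,v_4$ have distinct prefixes of length $j-1$.

The alternating sum of their digits in position $j-1$ is therefore nonzero, and its absolute value is less than $B$. Hence the first $j-1$ digits contribute a nonzero multiple of $100E$ to $v_1-v_2-v_3+v_4$. The other digits contribute at most $12E$ in absolute value. This contradicts the bound $4D'\le24E$.

So some $J_i$ misses $V$. As a point, $J_i$ lies in the hypothesis and in no target from $V$. For a hypothesis $R(\{\tau\})$, the point $(\tau,\tau)$ lies in at most one target. Thus $V$ is 1-isolated, and Lemma 3.1 applies. □

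Put $m=\lceil\log(n+1)\rceil$ and $\ell=\lceil\sqrt m\rceil$.

**Claim 8.3.** *Every $Y\subseteq[0,n]$ with $|Y|\ge2^{11\ell+2}$ contains a frame.*

**Proof.** For $1\le i\le11\ell+2$, let $t_i$ be the largest $t$ such that $Y$ has $2^i$ elements at mutual distance at least $2^t$. Then $0\le t_i<m$. Taking every second element shows that $t_i\ge t_{i+1}+1$.

Pair off consecutive elements of a set witnessing $t_{i+2}$. By the maximality of $t_i$, fewer than $2^i$ of the $2^{i+1}$ pairs have difference at least $2^{t_i+1}$. So there are $2^i$ disjoint pairs with differences less than $2^{t_i+1}$, all of whose elements are at least $2^{t_{i+2}}$ apart. Call them *$i$-pairs*.

Since $m\le\ell^2$, one of the indices $i=\ell+2+10a$, $0\le a<\ell$, has $t_i-t_{i+10}\le\ell$. Let $y_5<y_6$ be an $(i+8)$-pair. Its difference satisfies
$$2^{t_{i+10}}\le D<2^{t_{i+8}+1}\le2^{t_{i+2}}/32 .$$
There are more than $2^{\ell+1}$ of the $i$-pairs, and their differences are less than $2^{\ell+1}D$. Two of these differences are therefore within $D$ of each other. The two pairs complete the frame. □

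For the upper bound, let $W$ be the set of consistent values of $\tau$, and put $\delta=2^{-11\ell-5}/(m+1)$. We find a query for which every CE removes at least $\delta|W|$ values. If $|W|\le1/\delta$, any consistent target will do.

Otherwise call a dyadic subinterval of $[0,2^m-1]$ *heavy* if it contains at least $\delta|W|$ members of $W$. Every member lies in a non-heavy half of a heavy interval. So there are more than $1/(2\delta)$ heavy intervals, and at least $2^{11\ell+4}$ of them have the same length $p$. Discard the last of these and keep every second one. By Claim 8.3, the remaining left endpoints contain a frame, and it has $D\ge2p$. Ask the corresponding query.

A negative CE contains some $J_i$ and does not contain $\tau$. A positive CE contains $\tau$ and contains no $J_i$, so it meets at most two of $J_1,\ldots,J_4$. In both cases a whole heavy interval is excluded. Hence $LC(n)\le\delta^{-1}\ln(n+1)=2^{O(\sqrt{\log n})}$. □

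Finally, the decision procedure does not extend to multiplication.

**Proposition 8.4.** *If the defining formulas may contain a polynomial equation, then polynomial time learnability is undecidable.*

**Proof.** Given an integer polynomial $P$, let the concept with parameters $(\tau,y)$ be $\{\tau\}$ if $P(y)=0$, and $[0,n]$ otherwise. Use these concepts as targets and as hypotheses. If $P$ has no zero in nonnegative integers, there is only one concept. Otherwise, for all large $n$, the $n+1$ singletons form a 1-isolated family. The existence of such a zero is undecidable [Ma]. □
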